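# Optimal Adaptive Sensing of Sparse Signals with Noisy Binary Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many adaptive 0/1 measurements with $\mathcal N(0,\sigma^2)$ noise are needed to recover a nonnegative $k$-sparse signal in $\mathbb R^n$ to Euclidean error $\sqrt k\varepsilon$. Braun, Pokutta and Xie use $2k\lceil\log n\rceil^2$ measurements for this task. We find the optimal number up to absolute constants, jointly in the dimension, the sparsity, the signal-to-noise ratio $s=k\varepsilon^2/\sigma^2$ and the failure probability, and we attain it in polynomial time. We also find the leading constant in two asymptotic regimes. The optimum is $(8+o(1))k\ln(n/k)/s$ for every $s\le 8$, and $(2+o(1))k\ln(n/k)/\ln s$ when $s\to\infty$ with $s=O(k)$ and $s=(n/k)^{o(1)}$. No assumption is made on the nonzero amplitudes.

## I. Introduction

Many sensing devices can only report a noisy sum over a chosen set of coordinates. Braun, Pokutta and Xie [1, Theorem III.1] analyzed bisection with such measurements for nonnegative $k$-sparse signals. Their algorithm takes $2k\lceil\log n\rceil$ measurements without noise. Under Gaussian noise it repeats each of them, for a total of $2k\lceil\log n\rceil^2$. Their lower bound, of order $k\log n/\log k$, concerns the noiseless case.

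Without noise the problem is known as coin weighing. The classical designs are due to Lindström and to Cantor and Mills [2], and Bshouty [3] gave a Fourier version. For positive real weights, Bshouty and Mazzawi [4] obtained $O(k\log n/\log k+k\log\log k)$ measurements in polynomial time, and randomization removes the second term (see [5]).

With noise, Kueng and Jung [6] proved that nonnegative least squares is stable for random 0/1 matrices. This gives $O((1+1/s)k\ln(n/k))$ measurements at constant failure probability, a bound that stops improving at $s\approx1$. For *binary* signals with $k=n^\theta$ and *non-adaptive* designs, Li, Sangwan, Li and Mazumdar [7] give the order $k\log(n/k)/\log(1+k/\sigma^2)$. Their optimal decoder is exhaustive, and their efficient decoder uses order $(k+\sigma^2)\log n$ tests. Price and Woodruff [8] exhibit a similar logarithmic gain for real matrices in $\ell_2/\ell_2$ recovery. Aksoylar and Saligrama [9] prove adaptive lower bounds under a total power constraint.

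This paper settles the noisy problem of [1] up to constant factors, and up to a factor $1+o(1)$ in two regimes.

1. We prove matching upper and lower bounds for all values of the parameters, including the failure probability. The algorithm runs in polynomial time. For large $s$ it saves a factor of order $\log\min\{k,s\}$ over [6].
2. We bound the leading constant from both sides by explicit variational formulas. They coincide for $s\le8$ and agree asymptotically as $s\to\infty$.

Section II fixes the model. Section III treats the order, Section IV treats the constant, and Section V concludes. The proofs are in the appendices.

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. The vector $x_S$ is $x$ with the entries outside $S$ set to zero. Entropy $\mathbb H$ (discrete or differential), mutual information $\mathbb I$ and divergence $\mathrm{KL}$ are in nats.

## II. Formulation

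Let $n\ge2k$, and let $x\in\mathbb R_+^n$ have at most $k$ nonzero entries. An algorithm observes
$$y_t=a_t^\top x+w_t,\qquad a_t\in\{0,1\}^n,$$
where the $w_t$ are independent $\mathcal N(0,\sigma^2)$. The vector $a_t$ may depend on earlier outcomes and on internal randomness.

**Definition II.1.** Let $m^*$ be the least $m$ for which some algorithm takes at most $m$ measurements and, for every such $x$, returns $\hat x$ with $\|\hat x-x\|\le\sqrt k\varepsilon$ with probability at least $1-\delta$.

Throughout,
$$\eta=\sqrt k\,\varepsilon,\qquad s=\frac{\eta^2}{\sigma^2},\qquad L=\ln\frac nk,\qquad \lambda=\ln\frac1\delta,\qquad s_\delta=\frac{s}{1+\lambda/(kL)}.$$
*Polynomial time* means a number of arithmetic operations polynomial in $n$ and the number of measurements.

## III. The optimal order

**Theorem III.1 (Number of measurements).** For all $n\ge2k\ge2$, all $\varepsilon,\sigma>0$ and all $0<\delta\le1/16$,
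$$m^*=\Theta\!\left(k+\frac{k\ln(n/k)}{\ln\bigl(1+\min\{k,s_\delta\}\bigr)}\right),$$
with absolute implied constants. A polynomial-time algorithm attains the upper bound. It is deterministic once the hash functions of Lemma III.5 are fixed.

For example, let $k=\sqrt n$ and $\varepsilon\ge\sigma$. Then $O(k)$ measurements suffice, even for $\delta=\exp(-k^{1.9})$. The bound in [1] has order $k\log^2n$, and the one from [6] has order $k\log n$.

The algorithm rests on four lemmas. In them, $w$ is the vector of noise terms of the measurements taken, and it may be arbitrary. The first lemma is the classical Hadamard weighing design [10].

**Lemma III.2 (Multiplexing).** Let $v_1,\dots,v_G\in\{-1,0,1\}^n$ have disjoint supports, and let $h>G$ be the order of a Hadamard matrix. Then $h$ binary measurements yield $v_g^\top x+e_g$ for all $g$, with $\|e\|^2\le4\|w\|^2/h$. For Gaussian noise, the $e_g$ are independent $\mathcal N(0,4\sigma^2/h)$.

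The next lemma simulates integer weights, as the designs of [2], [3] do. Those designs are triangular, so their sums must be decoded in order. An affine plane lets us read each sum separately, which is what allows arbitrary amplitudes.

**Lemma III.3 (Weighted sums).** Let $p$ be prime, and consider at most $B$ vectors in $\{0,\dots,p\}^n$ with disjoint supports. At most $4(B+p^2)$ binary measurements yield their inner products with $x$, with an error vector satisfying $\|e\|^2\le8p^4\|w\|^2/B$.

We first search a signal $z\in\mathbb R_+^{kW}$ of small dimension. Divide its coordinates into $k$ intervals of length $W$, and label the positions in each by $0,\dots,W-1$. For a subinterval $I$, put
$$Q_I(j)=\sum_{i\in I}(i-j)^2z_i .$$
As in the usual moment test for a single spike, $Q_I(j)=0$ exactly when all the mass of $I$ is at $j$.

**Algorithm 1 (Centroid splitting, with parameters $W\ge2$ and $\tau\ge0$).** Fix a prime $p\in[W^2,2W^2]$. Initially the $k$ intervals are active and $T=\emptyset$. Repeat the following round.

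1. Let $b$ be the number of active intervals. Return $T$ if $b=0$, or if this round would bring the number of examined intervals above $7k$.
2. Estimate $\sum_{i\in I}i^qz_i$ for $q=0,1,2$ and all active $I$, using Lemma III.3 three times with $B=b+k/W$. This gives estimates $\hat Q_I$.
3. For each active $I$, choose $j_I\in I$ minimizing $\hat Q_I$ and add it to $T$. If $\hat Q_I(j_I)\le3W\tau$, retire $I$. Otherwise replace $I$ by its nonempty parts strictly to the left and to the right of $j_I$.

**Lemma III.4 (Search in small dimension).** Algorithm 1 takes at most $96k+48W^5$ measurements and returns $|T|\le7k$. If $z$ is $k$-sparse and $\|w\|^2\le k^2\tau^2/(128W^{13})$, then $\|z_{T^c}\|\le9W\tau\sqrt k$.

We pass to dimension $n$ by list recovery, a technique used in group testing and sparse recovery in [11].

**Lemma III.5 (Hash functions).** Let $W\ge784$ and $d=\lceil36L/\ln W\rceil$. With probability at least $1-W^{-kd}$, independent uniform maps $\varphi_1,\dots,\varphi_d:[n]\to[kW]$ have the following property. For all sets $T_1,\dots,T_d$ of size at most $7k$, fewer than $36k$ indices $i$ satisfy $\varphi_j(i)\in T_j$ for at least $d/2$ values of $j$.

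**Algorithm 2 (Recovery).** Fix maps with this property.

1. For each $j\in[d]$, run Algorithm 1 with $\tau=\varepsilon/(36W)$ on the bucket sums $z^{(j)}_b=\sum_{i:\varphi_j(i)=b}x_i$. Call the output $T_j$.
2. Let $S$ be the set of $i$ with $\varphi_j(i)\in T_j$ for at least $d/2$ values of $j$.
3. Estimate $x_i$ for $i\in S$ by Lemma III.2, with $h$ a power of two in $[36kd,72kd]$. Put $\hat x_i=0$ elsewhere.

A binary measurement of bucket sums is a binary measurement of $x$, so Step 1 is admissible.

**Proposition III.6 (Arbitrary noise).** Algorithm 2 takes $O(d(k+W^5))$ measurements. It returns $\|\hat x-x\|\le\eta$ whenever $\|w\|^2\le2^{-20}W^{-15}kd\,\eta^2$.

**Remark III.7.** The hash functions are the only non-explicit ingredient, and one choice serves all signals and all noise vectors. The absolute constants are large and have not been optimized.

## IV. The leading constant

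For $c\ge0$, let
$$\psi_-(c)=\frac{2c}{e^{2c}-1},\qquad \psi_+(c)=\frac{c^2}{\sinh^2c},\qquad \Gamma_\pm(s)=\min_{c\ge0}\Bigl[c+\frac s8\,\psi_\pm(c)\Bigr],$$
where $\psi_\pm(0)=1$.

**Theorem IV.1 (Information per measurement).** Fix $\delta\in(0,1/2]$. Let $k\to\infty$ and $L\to\infty$, with $\varepsilon=O(\sigma)$ and $\ln(1+s)=o(L)$. Then
$$(1-o(1))\frac{kL}{\Gamma_+(s)}\le m^*\le(1+o(1))\frac{kL}{\Gamma_-(s)}.$$
For every fixed $\gamma>0$, a randomized polynomial-time algorithm with at most $(1+\gamma)kL/\Gamma_-(s)$ measurements fails with probability $o(1)$.

**Lemma IV.2.** The functions $\Gamma_\pm$ are nondecreasing and concave, and $\Gamma_-\le\Gamma_+\le2\Gamma_-$. Both equal $s/8$ for $s\le8$, and both are $(\frac12+o(1))\ln s$ as $s\to\infty$. In particular, both are $\Theta(\ln(1+s))$.

**Corollary IV.3 (Sharp thresholds).** Under the assumptions of Theorem IV.1,
$$m^*=(8+o(1))\frac{\sigma^2}{\varepsilon^2}\ln\frac nk\quad\text{if }s\le8,\qquad\quad m^*=(2+o(1))\frac{k\ln(n/k)}{\ln s}\quad\text{if }s\to\infty.$$

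**Remark IV.4.**

1. For $s\ge1$, the condition $\ln(1+s)=o(L)$ ensures that the additive term $k$ in Theorem III.1 is negligible.
2. The minimum over $c$ reflects the choice of the hardest signal. Large amplitudes are easier to locate, but the error budget allows fewer of them to be ignored.
3. For fixed $s>8$ we do not determine the constant. Numerically, $\Gamma_+/\Gamma_-$ is about $1.24$, $1.52$ and $1.40$ at $s=16$, $23$ and $100$.

## V. Conclusion

The number of noisy binary measurements needed for a nonnegative sparse signal is determined, up to constants, by one formula for all parameters, and it can be attained efficiently. The leading constant remains open for fixed $s>8$, and in the range $\ln(n/k)=O(\ln s)$.

## References

[1] G. Braun, S. Pokutta, Y. Xie, "Info-Greedy sequential adaptive compressed sensing," arXiv:1407.0731.

[2] B. Lindström, "On a combinatorial problem in number theory," *Canad. Math. Bull.*, 1965; D. Cantor, W. Mills, "Determination of a subset from certain combinatorial properties," *Canad. J. Math.*, 1966.

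[3] N. Bshouty, "Optimal algorithms for the coin weighing problem with a spring scale," COLT 2009.

[4] N. Bshouty, H. Mazzawi, "Toward a deterministic polynomial time algorithm with optimal additive query complexity," *Theoret. Comput. Sci.*, 2012.

[5] J. H. Kim, "Finding weighted graphs by combinatorial search," arXiv:1201.3793.

[6] R. Kueng, P. Jung, "Robust nonnegative sparse recovery and the nullspace property of 0/1 measurements," arXiv:1603.07997.

[7] T. Li, N. Sangwan, X. Li, A. Mazumdar, "The noisy quantitative group testing problem," arXiv:2601.11797.

[8] E. Price, D. Woodruff, "Applications of the Shannon–Hartley theorem to data streams and sparse recovery," ISIT 2012.

[9] C. Aksoylar, V. Saligrama, "Information-theoretic bounds for adaptive sparse recovery," arXiv:1402.5731.

[10] H. Hotelling, "Some improvements in weighing and other experimental techniques," *Ann. Math. Statist.*, 1944.

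[11] P. Indyk, H. Ngo, A. Rudra, "Efficiently decodable non-adaptive group testing," SODA 2010; H. Ngo, E. Porat, A. Rudra, "Efficiently decodable compressed sensing by list-recoverable codes and recursion," STACS 2012.

[12] A. Hekstra, F. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, 1989.

[13] E. Sula, M. Gastpar, G. Kramer, "Sum-rate capacity for symmetric Gaussian multiple access channels with feedback," arXiv:1811.09525; G. Kramer, "Feedback gains for Gaussian massive multiple-access channels," arXiv:2105.03901.

[14] H. Tyagi, S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, 2020.

[15] B. Laurent, P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, 2000.

[16] A. El Gamal, Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011, Chapter 4.

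[17] Y.-H. Li, I-H. Wang, "Non-adaptive combinatorial quantitative group testing with adversarially perturbed measurements," arXiv:2101.12653.

## Appendix A. Lower bounds

Scale so that $\sigma=1$. We may assume that an algorithm always uses all its measurements.

**Lemma A.1.** If $\delta\le1/2$, then $m^*\ge k$ and $m^*=\Omega(k/s)$.

*Proof.* Let the first $k$ entries of $x$ be independent $\mathcal N(b^2,b^2)$ and the rest zero. As $b\to\infty$, the signal is nonnegative with probability tending to one. A valid algorithm therefore succeeds with probability at least $1/2-o(1)$.

Let $A$ be the first $k$ columns of the realized sensing matrix. Even for adaptive rows, the posterior is Gaussian with precision $b^{-2}I+A^\top A$. If $m<k$, some direction has variance $b^2$, and the success probability tends to zero.

Since $\operatorname{tr}A^\top A\le mk$, at least $\lceil k/2\rceil$ eigenvalues of $A^\top A$ are at most $2m$. By Anderson's inequality, every ball of radius $\eta$ has posterior probability at most $\mathbb P[\chi^2_{\lceil k/2\rceil}\le(2m+b^{-2})s]$. So $2ms$ is at least the median of this chi-squared variable, which is $\Omega(k)$. ∎

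The main bound treats the nonzero entries as users of a multiple-access channel with feedback. It is a form of the dependence balance argument [12], which gives the symmetric Gaussian feedback sum capacity [13]. Here only a random subset of the users has to be decoded. We handle this by conditioning on success, as in [14].

**Proposition A.2.** Let $\ell=\ln\lfloor n/k\rfloor$ exceed a sufficiently large absolute constant. Suppose that an algorithm with $m$ measurements has failure probability at most $1/2$. Then:

(a) $m\ln(k+1)\ge k\ell/4$.

(b) If $m\ge32k$, then $\displaystyle \frac{k\ell}{m}\le\Bigl(1+O\bigl(\sqrt{k/m}+\sqrt{(\ln\ell)/\ell}\,\bigr)\Bigr)\Gamma_+(s)$.

*Proof.* **Reduction to list decoding.** Take $k$ disjoint blocks of $N=\lfloor n/k\rfloor$ coordinates. Fix $f\in[1/\ell,1)$ and an integer $1\le r<N$. In block $j$, put amplitude $\alpha$ at an independent uniform position $M_j$, where
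$$\alpha^2=\frac{(1+1/r)\varepsilon^2}{1-f}.$$
Call block $j$ a *hit* if $M_j$ is among the $r$ positions of that block where $\hat x$ is largest. Any other block contributes squared error at least
$$\min_{b\ge0}\bigl[(\alpha-b)^2+rb^2\bigr]=\frac{\varepsilon^2}{1-f}.$$
Success therefore implies at least $K=\lceil fk\rceil$ hits.

By averaging, some fixed set $J$ of $K$ blocks consists of hits with probability at least $1/(2\binom kK)$. Fix the internal randomness and the positions outside $J$ so that this remains true. Call this event $\mathcal E$, and put $D=-\ln\mathbb P[\mathcal E]$. Then
$$D\le\min\{k,\ K(\ln\ell+2)\}.\tag{1}$$

For (a), take $r=1$ and $f=1/2$. For each fixed noise vector there are at most $(k+1)^m$ transcripts. Hence $e^{-k}\le(k+1)^mN^{-K}$, which gives (a).

For (b), take $r=\lceil\ell\rceil$ and put
$$\theta=\frac{\ln r+\ln\ell+2}{\ell},\qquad R=\frac{K\ell}{m},\qquad\rho=\frac{k\ell}{m}.$$
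Write $M=(M_j)_{j\in J}$. After subtracting the known contribution of the other blocks, the observations are
$$Y_t=X_t+w_t,\qquad X_t=\alpha\sum_{j\in J}a_t(j,M_j),$$
where $a_t$ is a function of $Y^{t-1}=(Y_1,\dots,Y_{t-1})$.

From now on, all expectations and entropies refer to the law conditioned on $\mathcal E$. It has bounded density with respect to the original law, and its divergence from that law is $D$. For random sequences, put $\langle F,G\rangle=\frac1m\sum_t\mathbb E[F_tG_t]$ and $|F|^2=\langle F,F\rangle$.

**Entropy.** Define
$$\xi_t=\mathbb E[w_t\mid M,Y^{t-1}],\quad \zeta=|w-\xi|^2,\quad \tilde Y_t=Y_t-\mathbb E[Y_t\mid Y^{t-1}],\quad v=|\tilde Y|^2.$$
The chain rule for divergence gives $D=(K\ell-\mathbb H[M])+mD_1$. Both terms are nonnegative, and
$$D_1=\tfrac12\ln2\pi+\tfrac12(\zeta+|\xi|^2)-\tfrac1m\mathbb H[Y\mid M].\tag{2}$$
The Gaussian maximum entropy bound and Jensen's inequality give
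$$\mathbb H[Y\mid M]\le\tfrac m2\ln(2\pi e\zeta),\qquad \mathbb H[Y]\le\tfrac m2\ln(2\pi ev).$$
Use the first bound in (2), together with $\zeta-1-\ln\zeta\ge(\sqrt\zeta-1)^2$. This yields
$$(\sqrt\zeta-1)^2+|\xi|^2\le2D_1.\tag{3}$$
Since $\zeta\ge1+\ln\zeta$, equation (2) also gives $\mathbb H[Y\mid M]\ge\frac m2\ln(2\pi e\zeta)-mD_1$. On $\mathcal E$, the transcript confines $M$ to $r^K$ values, so $\mathbb I[M;Y]\ge\mathbb H[M]-K\ln r$. Therefore
$$c_0:=\tfrac12\ln\frac v\zeta\ \ge\ \frac{K\ell-D-K\ln r}{m}\ \ge\ (1-\theta)R.\tag{4}$$

**Motion of the posterior mean.** Put $\Delta_t=\mathbb E[X_t\mid Y^t]-\mathbb E[X_t\mid Y^{t-1}]$. Write $\tilde Y=(w-\xi)+G$, where
$$G_t=X_t+\xi_t-\mathbb E[Y_t\mid Y^{t-1}].$$
The variable $w_t-\xi_t$ is orthogonal to all functions of $(M,Y^{t-1})$, and $\mathbb E[G_t\mid Y^{t-1}]=0$. Thus $V:=|G|^2=v-\zeta$, and
$$\langle\Delta,\tilde Y\rangle=\langle X,\tilde Y\rangle=\langle X,G\rangle=\langle G-\xi,G\rangle\ge V-\sqrt{2D_1V}.$$
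Dividing by $\sqrt v$ gives
$$|\Delta|\ge\Bigl(\sqrt\zeta-\sqrt{2D_1/(e^{2c_0}-1)}\Bigr)\,2\sinh c_0 .$$
By (1), $D_1\le\min\{k/m,\theta R\}$. With (3) and (4), we obtain
$$|\Delta|\ge2\kappa\sinh((1-\theta)R),\qquad\kappa=1-\sqrt{2k/m}-\sqrt{\theta/(1-\theta)}\ge\tfrac12.\tag{5}$$

For a bound in the other direction, let $\pi_{j,t}$ be the law of $M_j$ given $Y^t$. The entries of $a_t$ lie in $[0,1]$, so the Pinsker and Cauchy–Schwarz inequalities give
$$\Delta_t^2\le\frac{\alpha^2K}{2}\sum_{j\in J}\mathrm{KL}(\pi_{j,t}\,\|\,\pi_{j,t-1}).$$
For each $j$, the expected divergences sum over $t$ to $\mathbb I[M_j;Y]\le\ell$. Hence
$$|\Delta|^2\le\frac{\alpha^2K^2\ell}{2m}=\frac{k\alpha^2R^2}{2\rho}.$$
Combining this with (5) gives
$$(1-f)\rho\le B\,\frac s8\,\psi_+((1-\theta)R),\qquad B=\frac{1+1/r}{\kappa^2(1-\theta)^2}.\tag{6}$$

**Choice of $f$.** Let $c$ attain the minimum defining $\Gamma_+(s)$. If $c\ge(1-\theta)\rho$, then $\rho\le Bc\le B\Gamma_+(s)$. Otherwise take
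$$f=\max\Bigl\{\frac1\ell,\ \frac{c}{(1-\theta)\rho}\Bigr\}.$$
Then $(1-\theta)R\ge c$ and $f\rho\le\rho/\ell+Bc$. Since $\psi_+$ is decreasing, (6) gives $(1-1/\ell)\rho\le B\Gamma_+(s)$. This proves (b). ∎

**Proof of the lower bound in Theorem III.1.** Every algorithm with failure probability at most $1/2$ satisfies
$$m=\Omega\Bigl(k+\frac{kL}{\ln(1+\min\{k,s\})}\Bigr).\tag{7}$$
For bounded $L$ this follows from Lemma A.1. For large $L$, use $m\ge k$, Proposition A.2(a), and Proposition A.2(b) with the algorithm padded to $32m$ measurements, together with Lemma IV.2.

Now let $\delta\le1/16$. If an event has probability at most $\delta$ under a law $P$, data processing bounds its probability under another law $P'$ by
$$\frac{\mathrm{KL}(P'\|P)+\ln2}{\lambda}\le\frac{\mathrm{KL}(P'\|P)}{\lambda}+\frac14.\tag{8}$$
Apply this to the event $\|\hat x\|>\eta$ under the signals $0$ and $3\eta e_1$. The divergence is at most $9ms/2$, so $m\ge\lambda/(18s)$. If $s_\delta<1$, this and (7) give $m=\Omega((kL+\lambda)/s)=\Omega(kL/s_\delta)$, as required.

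If $s_\delta\ge1$, we may assume $m\le kL$. Run the same algorithm with noise variance $1+b$, where $b=\lambda/(2m)$. The divergence from the original noise law is $\frac m2(b-\ln(1+b))\le\lambda/4$. By (8), the algorithm still fails with probability at most $1/2$. So (7) holds with $s$ replaced by $s/(1+b)\le2s_\delta$. ∎

## Appendix B. Upper bound in Theorem III.1

**Proof of Lemma III.2.** Normalize a Hadamard matrix $H$ so that column $0$ is all ones. With absolute values taken entrywise, measure
$$a_t=\tfrac12\sum_{g=1}^G(|v_g|+H_{tg}v_g)\in\{0,1\}^n .$$
By orthogonality, $\frac2h\sum_tH_{tg}y_t=v_g^\top x+\frac2h\sum_tH_{tg}w_t$. Both claims follow. ∎

**Proof of Lemma III.3.** Divide the vectors into $G=\lceil B/p^2\rceil$ groups of size $p^2$, padding with zero vectors. Within a group, index the vectors $v_\Lambda$ by the nonvertical lines $\Lambda$ of $\mathbb F_p^2$. For $i\in\operatorname{supp}v_\Lambda$, choose a set $P_i$ of $[v_\Lambda]_i$ points of $\Lambda$. Put $P_i=\emptyset$ for coordinates outside the supports of the group. For a point $q$ and a line $\Lambda$, define
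$$S_q=\{i:q\in P_i\},\qquad S_\Lambda=\{i\notin\operatorname{supp}v_\Lambda:P_i\cap\Lambda\ne\emptyset\}.$$
Distinct lines share at most one point, so
$$v_\Lambda=\sum_{q\in\Lambda}\mathbf 1_{S_q}-\mathbf 1_{S_\Lambda}.\tag{9}$$

For each of the $2p^2$ labels $q$ or $\Lambda$, the sets from different groups are disjoint. Measure them by Lemma III.2, with $h$ a power of two in $(G,2G]$. This takes at most $4p^2G\le4(B+p^2)$ measurements, and the squared errors sum to at most $4p^2\|w\|^2/B$.

Each sum (9) has $p+1$ terms, and each set occurs in at most $p$ sums. By Cauchy–Schwarz, the total squared error grows by a factor of at most $p(p+1)\le2p^2$. ∎

**Proof of Lemma III.4.** Intervals shrink in every round, so there are at most $W$ rounds. The number of measurements is therefore at most $12(7k+k+4W^5)$. Each examined interval adds one element to $T$, so $|T|\le7k$.

Let $e_I=\max_{j\in I}|\hat Q_I(j)-Q_I(j)|$. Since $1+4j^2+j^4\le W^4$, Lemma III.3 gives
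$$\sum_Ie_I^2\le W^4\cdot\frac{128W^9\|w\|^2}{k}\le k\tau^2,$$
where the sum is over the examined intervals. In particular, at most $k$ of them have $e_I>\tau$.

Suppose that $e_I\le\tau$, and that $z_I$ vanishes at $j_I$ and on one side of it, say the left. If $z_I=0$, then $Q_I(j_I)=0$. Otherwise $j_I+1\in I$. The inequality $t^2\le W(2t-1)$ for $1\le t\le W$ and the minimality of $\hat Q_I(j_I)$ then give
$$Q_I(j_I)\le W\bigl(Q_I(j_I)-Q_I(j_I+1)\bigr)\le2W\tau.$$
In both cases $\hat Q_I(j_I)\le3W\tau$, and $I$ is retired.

So a split with $e_I\le\tau$ either removes a support point or separates two support points. It therefore decreases the integer potential
$$\sum_{I\text{ active}}\max\{2|\operatorname{supp}z_I|-1,\,0\}.$$
The potential starts at most $2k$ and never increases. Hence there are at most $3k$ splits in all, and at most $7k$ intervals are ever created. The algorithm thus stops with no active interval.

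A retired interval satisfies $\|z_{I\setminus\{j_I\}}\|\le Q_I(j_I)\le3W\tau+e_I$. Consequently,
$$\|z_{T^c}\|\le3W\tau\sqrt{7k}+\tau\sqrt k\le9W\tau\sqrt k.\qquad∎$$

**Proof of Lemma III.5.** We may assume that each $T_j$ has size exactly $7k$. There are at most $W^{7kd}$ tuples of such sets, and at most $e^{36kL}\le W^{kd}$ sets of $36k$ indices. For a fixed tuple, the indices qualify independently, each with probability at most $2^d(7/W)^{d/2}\le W^{-d/4}$. The union bound gives $W^{8kd}W^{-9kd}=W^{-kd}$. ∎

**Proof of Proposition III.6.** The measurement count follows from Lemma III.4. Call a run of Algorithm 1 *good* if its noise has squared norm at most $2^{-18}W^{-15}k\eta^2$. At most $d/4$ runs are not good. A good run $j$ meets the hypothesis of Lemma III.4, so by nonnegativity
$$\sum_{i:\varphi_j(i)\notin T_j}x_i^2\le\|z^{(j)}_{T_j^c}\|^2\le\frac{\eta^2}{16}.$$
Every $i\notin S$ appears on the left for at least $d/4$ good runs. Summing over the good runs gives $\|x_{S^c}\|\le\eta/2$. Since $|S|<36k\le h$, Lemma III.2 applies in Step 3 and gives error at most $\eta/2$ on $S$. ∎

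**Proof of the upper bound in Theorem III.1.** Take
$$W=\max\bigl\{784,\ \lfloor\min\{k,s_\delta\}^{1/16}\rfloor\bigr\}.$$
Then Algorithm 2 takes at most $m_1=O(kd)$ measurements. Repeat each one $r$ times and average.

By [15], $\mathbb P[\chi^2_{m_1}>2m_1+3\lambda]\le\delta$. Also $L\le d\ln W$. So with probability at least $1-\delta$, the averaged noise satisfies
$$\|w\|^2\le\frac{\sigma^2}{r}(2m_1+3\lambda)\le\frac{C\,kdW\eta^2}{r\,s_\delta}$$
for an absolute constant $C$. Proposition III.6 applies with $r=\lceil2^{20}CW^{16}/s_\delta\rceil=O(1+1/s_\delta)$. The total number of measurements is
$$O\Bigl(\Bigl(1+\frac1{s_\delta}\Bigr)\Bigl(k+\frac{kL}{\ln(2+\min\{k,s_\delta\})}\Bigr)\Bigr).$$
Since $L\ge\ln2$, this is the claimed order. All steps run in polynomial time. ∎

## Appendix C. Proofs for Section IV

**Proof of Lemma IV.2.** Each $\Gamma_\pm$ is a minimum of nondecreasing affine functions of $s$. We have
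$$\frac{\psi_-(c)}{\psi_+(c)}=\frac{1-e^{-2c}}{2c}\le1,\qquad\psi_+(2c)\le\frac{2c}{\sinh2c}\le2\psi_-(c),$$
which gives $\Gamma_-\le\Gamma_+\le2\Gamma_-$. Taking $c=0$ shows $\Gamma_+\le s/8$. The bound $\psi_-(c)=c\coth c-c\ge1-c$ shows $\Gamma_-\ge s/8$ for $s\le8$.

For large $s$, take $c=\frac12\ln s+\ln\ln s$ for the upper bound, and use $\psi_-(c)\ge e^{-2c}$ for the lower bound. ∎

**Proof of the lower bound in Theorem IV.1.** We have $L/\Gamma_+(s)\to\infty$. Apply Proposition A.2(b) with $m=\max\{m^*,\lceil k\sqrt{L/\Gamma_+(s)}\rceil\}$. It gives $m\ge(1-o(1))kL/\Gamma_+(s)$, and this forces $m=m^*$ eventually. ∎

The upper bound uses two standard facts.

- **(H)** For every $G$ there is an efficiently constructible Hadamard matrix of order $h>G$, with $h/G\to1$ as $G\to\infty$. This follows from Paley's matrices of order $q+1$ for primes $q\equiv3\pmod4$ and the prime number theorem in progressions.
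- **(M)** Fix $u,\gamma,\beta>0$. There are integers $g,t$ and $W\ge2$, and a code of length $t$ for the $g$-user channel
$$Y=\sqrt{u/g}\,\sum_{j=1}^g\xi_j+\mathcal N(0,1),\qquad\xi_j\in\{\pm1\},$$
with $W$ messages per user, average error probability at most $\beta/2$, and $(1+\gamma)g\ln W\ge\frac t2\ln(1+u)$.

Fact (M) follows from the Ahlswede–Liao coding theorem [16]. By symmetry and time sharing, equal rates with any sum below $\mathbb I[\xi;Y]$ are achievable, where the inputs are independent and uniform. The central limit theorem and lower semicontinuity of mutual information give $\liminf_{g\to\infty}\mathbb I[\xi;Y]\ge\frac12\ln(1+u)$.

**Proof of the upper bound in Theorem IV.1.** If $s<1$, repeating each measurement $\lceil1/s\rceil$ times brings $s$ into $[1,2)$. This loses nothing, because $\Gamma_-$ is linear on $[0,8]$. If $s>k$, decrease $\varepsilon$ until $s=k$, which changes $\Gamma_-(s)$ by a factor $1+o(1)$. So assume $1\le s\le k$ and $\sigma=1$.

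Put $m_0=kL/\Gamma_-(s)$ and $\omega=\sqrt{m_0/k}$, so that $\omega\to\infty$. Fix $0<\gamma\le1/8$, then a sufficiently small $\beta=\beta(\gamma)$, then a sufficiently large $U_0=U_0(\gamma,\beta)$. We give an algorithm with $(1+O(\gamma))m_0$ measurements. "With high probability" means with probability $1-o(1)$, uniformly in $x$.

**Step 1: learn the amplitudes.** Partition $[n]$ uniformly at random into $k\lceil sL\rceil$ buckets whose sizes differ by at most one. Since $\ln\lceil sL\rceil=o(L)$, the buckets are eventually nonempty and have size at most $n/k$. Let $z$ be the vector of bucket sums.

Apply Theorem III.1 to $z$, with total error $\gamma\eta/2$ and failure probability $1/k$. Let $T$ index the $k$ entries of the estimate that are largest in absolute value. Truncating to $T$ at most doubles the error, so $\|z_{T^c}\|\le\gamma\eta$ with high probability. The cost is
$$O_\gamma\Bigl(k+\frac{k\ln\lceil sL\rceil}{\ln(1+s)}\Bigr)=o(m_0).$$

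Next estimate $z_j$ for $j\in T$ by Lemma III.2, using between $\omega k$ and $2\omega k$ measurements. Replace negative estimates by zero, and call the results $\alpha_j$. With high probability, $\|\alpha-z_T\|\le\gamma\eta$.

Call $j\in T$ *faulty* if it contains two or more support points of $x$, or if
$$|\alpha_j-z_j|>\Delta:=\omega^{-1/4}\ln(es)/\sqrt k.$$
The expected number of support points that share a bucket is at most $k/(sL)$. The displayed inequality holds with probability at most $2\exp(-\sqrt\omega\ln^2(es)/8)=o(1/s)$. So with high probability there are $o(k/s)$ faulty buckets, and they contain $o(k)$ support points. Condition on Step 1 and on these events.

**Step 2: discard light buckets.** Put $s_1=(1-4\gamma)^2s\ge s/4$. Sort the $\alpha_j$ in increasing order, and discard the longest initial segment whose squares sum to at most $s_1$. If no bucket remains, go to Step 4. Otherwise let $K$ buckets remain, with least estimate $\alpha_*$. Then
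$$(k-K+1)\alpha_*^2>s_1.\tag{10}$$
In particular, $k\alpha_*^2>s_1$ and $\Delta=o(\alpha_*)$. So each remaining bucket that is not faulty contains exactly one support point.

If $s_1\ge U_0$, put $U=s_1$. Otherwise let $U\ge U_0$ be a constant with $\ln U\ge\Gamma_-(4U_0)/\gamma$. In both cases $U_0\le U\le k$ and $s/4\le U=O_\gamma(s)$. Call a remaining bucket *strong* if $k\alpha_j^2\ge U$, and *weak* otherwise. Weak buckets occur only when $s_1<U_0$.

**Step 3: locate the support points.** We treat strong and weak buckets separately, each by a concatenated code.

For an alphabet size $W\ge2$, let $d=\lceil(1+\gamma)L/\ln W\rceil$. For small $\beta$, the greedy Gilbert–Varshamov construction gives at least $W^{d/(1+\gamma)}\ge n/k$ words in $[W]^d$ at pairwise distance greater than $4\beta d$. Label the coordinates of each bucket by distinct words. We will have $W=O_\gamma(s)$, so the construction takes polynomial time and $d\to\infty$.

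Below we divide the buckets into groups of size $O_\gamma(s)$, leaving out $O_\gamma(1)$ of them. For each of the $d$ positions, we read the symbol of the support point in every bucket. In a group without faulty buckets, a reading fails with probability at most $\beta$, independently across positions.

By Hoeffding's inequality, nearest-codeword decoding then fails for such a group with probability at most $e^{-2\beta^2d}=o(1)$. Groups with a faulty bucket contain $o(k)$ buckets in total. By Markov's inequality, with high probability all but $o(k)$ support points in the remaining buckets are located. It remains to describe the readings.

*Strong buckets.* We use the Fourier form [3] of a detecting matrix inside a Hadamard design. A product of this kind was used for binary signals in [17]. In this part, $o_U(1)$ denotes a quantity tending to zero as $U\to\infty$.

Let $\nu=\lfloor(1-\gamma)\log_2U\rfloor$, and put
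$$\mathcal M=\{a\subseteq[\nu]:\bigl||a|-\nu/2\bigr|\le\nu^{2/3}\},\qquad W=2^{\lfloor\nu/2-\nu^{2/3}\rfloor-1}.$$
Then $|\mathcal M|=(1-o_U(1))2^\nu$. Each member of $\mathcal M$ is contained in at most $(\nu+1)^{2\nu^{2/3}}=U^{o_U(1)}$ members.

For $a\in\mathcal M$ and $b\in[W]$, let $F_{a,b}(t)$ indicate that the restriction of $t\in\{0,1\}^\nu$ to $a$ is one of the first $b$ words of even weight. Its Fourier coefficients are
$$\hat F_{a,b}(a')=2^{-\nu}\sum_tF_{a,b}(t)(-1)^{\sum_{i\in a'}t_i}.$$
They have modulus at most one, they vanish unless $a'\subseteq a$, and $\hat F_{a,b}(a)=b2^{-|a|}$.

Form at most $\lceil k/|\mathcal M|\rceil$ groups, and index the buckets of each group by distinct members of $\mathcal M$. For each $t$, give weight $F_{a,b}(t)$ to every coordinate of bucket $a$ whose current symbol is $b$. Multiplex the groups by Lemma III.2. Since $k/|\mathcal M|\ge k^\gamma$, fact (H) supplies an admissible order $h$ with $k\le2^\nu h\le(1+\gamma)k$. A reading thus costs at most $(1+\gamma)k$ measurements.

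Consider a group without faulty buckets, with true symbols $b_a$. The Fourier coefficient at $a$ of its outputs is
$$z_ab_a2^{-|a|}+\sum_{a'\supsetneq a}z_{a'}\hat F_{a',b_{a'}}(a)+e_a,$$
where $e_a$ is centered Gaussian with variance at most $4/k$. All $|e_a|$ are at most $U^{\gamma/4}/\sqrt k$, except with probability at most $2U\exp(-U^{\gamma/2}/8)\le\beta$.

Decode in order of decreasing $|a|$, using $\alpha$ in place of $z$. If the earlier symbols are correct, the error at $a$ is at most
$$U^{o_U(1)}\Delta+U^{\gamma/4}/\sqrt k\le U^{\gamma/4+o_U(1)}/\sqrt k.$$
The candidate values are spaced $\alpha_a2^{-|a|}\ge U^{\gamma/2-o_U(1)}/\sqrt k$ apart. For large $U_0$, rounding therefore recovers $b_a$.

The $d$ readings cost at most $(1+O(\gamma))\,2kL/\ln U$. If $s_1\ge U_0$, this is $(1+O(\gamma))m_0$ by Lemma IV.2. Otherwise it is $O(\gamma m_0)$ by the choice of $U$.

*Weak buckets.* If any exist, then $1/4\le s_1<k\alpha_*^2<U$, and $U$ is a constant. Round $k\alpha_*^2$ down to an integer power $E$ of $1+\gamma$. Round $s_1/(1+\gamma)$ down to such a power $s_2$. Then $s_2<E$, and only finitely many pairs $(s_2,E)$ can occur. Put
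$$f=1-\frac{s_2}{E},\qquad u=\frac{fE}{4},\qquad c=\tfrac12\ln(1+u).$$
By (10), $K<fk+1$. Moreover, by concavity of $\Gamma_-$,
$$\frac cf=c+\frac{s_2}{8}\psi_-(c)\ge\Gamma_-(s_2)\ge(1-O(\gamma))\Gamma_-(s).\tag{11}$$

Take the code of fact (M) for this $u$. It is one of finitely many fixed codes. Classify the weak buckets by $\lfloor\sqrt k\,\alpha_j/\mu\rfloor$, where $\mu$ is a small constant chosen after the codes. Form groups of $g$ buckets within each class, leaving out $O_\gamma(1)$ buckets.

For each reading and each bucket, shift the symbols by a fresh uniform element of $\mathbb Z_W$. This makes the transmitted messages independent and uniform. Give each coordinate the signs of the inner codeword of its shifted symbol. Multiplex the groups with an order $h>(fk+1)/g$ satisfying $h=(1+o(1))fk/g$.

A group without faulty buckets produces outputs $\sum_jz_j\xi_j+\mathcal N(0,4/h)$. Multiply them by $\sqrt{u/g}/\alpha'$, where $\alpha'\ge\sqrt{E/k}$ is the least estimate in the group. The noise variance becomes $4u/(gh\alpha'^2)\le1$. Add independent Gaussian noise to make it exactly one.

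The result is the channel of (M) with gains $z_j/\alpha'=1+O(\mu)+o(1)$. For small $\mu$, its output law over $t$ uses is within total variation distance $\beta/2$ of the ideal one. So a reading fails with probability at most $\beta$. By (11), the total cost is
$$d\,t\,h\le(1+O(\gamma))\frac{fkL}{c}\le(1+O(\gamma))m_0.$$

**Step 4: complete the estimate.** Let $S$ be the set of at most $k$ decoded coordinates. Estimate $x_S$ by Lemma III.2 with $\Theta(\omega k)=o(m_0)$ measurements. The error is at most $\gamma\eta$ with high probability.

Let $S'$ be the union of the buckets remaining after Step 2, with $S$ removed. With high probability, $x_{S'}$ is $\lceil\beta k\rceil$-sparse. Recover it by Theorem III.1, with total error $\gamma\eta$ and failure probability $1/k$. For large $k$ this costs at most $C_\gamma\beta m_0$, where $C_\gamma$ does not depend on $\beta$. For small $\beta$, the cost is at most $\gamma m_0$.

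Output the sum of the two estimates. By nonnegativity, the part of $x$ outside $S\cup S'$ has norm at most
$$\|z_{T^c}\|+\sqrt{s_1}+\|\alpha-z_T\|\le(1-2\gamma)\eta.$$
The total error is therefore at most $\eta$ with high probability.

The measurement bounds hold for every outcome of the noise, and they sum to $(1+O(\gamma))m_0$. The hash functions in the two calls to Theorem III.1 may be drawn at random, which adds $o(1)$ to the failure probability. For fixed $\gamma$, every step takes polynomial time. Rescaling $\gamma$ gives the algorithmic claim, and letting $\gamma\to0$ gives the bound on $m^*$. ∎

Corollary IV.3 follows from Theorem IV.1 and Lemma IV.2.
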